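\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}
\title{The Statistical Curse with Many Boats:\\ the Joint Law of the Scores for Three or More Races}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $n$ equally strong boats run $r$ independent races without ties, the score of a boat being the sum of its ranks. Desbois, Ouvry and Polychronakos derived the distribution of the final rank from a gaussian approximation to the joint law of the scores, valid when $r\to\infty$ at fixed $n$. We determine the joint law of all $n$ scores, up to $o(1)$ in total variation, when $n\to\infty$, uniformly in $r\ge3$. It is the law of independent scores conditioned on their total, multiplied by an explicit factor which can be dropped if and only if $r\to\infty$. Its distance from the gaussian law, restricted to integer score vectors, is $2\mathcal N(\sqrt{3n/200}/r)-1+o(1)$, where $\mathcal N$ is the normal distribution function. The gaussian description of the complete standings of a large fleet is therefore correct if and only if $r/\sqrt n\to\infty$. For a score in the bulk we also obtain a local limit theorem for the final rank, uniformly in $r\ge3$.
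\end{abstract}

\section{Introduction}

A regatta is usually decided by adding up the ranks of each boat over several races. The totals crowd around their mean, so that a slightly poor score produces a very poor final rank. Desbois, Ouvry and Polychronakos \cite{DOP} called this the ``Statistical Curse of the Second Half Rank'' and analyzed it for equally strong boats. Their main result concerns many races. They replace the joint law of the scores by a gaussian law with fixed total, and only afterwards let the number of boats grow. They also find the exact rank distribution for two races, which Ouvry \cite{O} related to Eulerian and Stirling numbers.

In practice there are far more boats than races. The score vector is then a sum of a few random vectors in a space of high dimension, and the Central Limit Theorem does not apply to it. In this work we find its asymptotic law, in total variation, for many boats and any number of races from three on. We deduce that the gaussian law of \cite{DOP} holds exactly when the number of races is much larger than the square root of the number of boats, and we compute the crossover.

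Earlier results that we know of are of three kinds. First, the rank vectors of the boats form a Latin hypercube sample. For a fixed number of races, the variance and the asymptotic normality of a sum over the boats, such as a single final rank, are known \cite{St,Ow,Loh,NB}. These theorems concern a fixed number of statistics, whereas total variation controls all functions of the standings at once. Second, sums of bijections onto an abelian group, such as ranks added modulo $n$, were analyzed by Eberhard, Manners and Mrazovi\'c \cite{EMM} and by Eberhard \cite{Eb}. There the limit law is uniform on a coset, with finer error bounds than ours. Over the integers the law is not flat, and an additional factor appears. Third, Han and Niles-Weed \cite{HN} proved contiguity to a product law, with a spectral bound, for one random permutation observed through noise that is independent across coordinates. In a regatta there is no such noise.

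\section{Basic setup}

We write $n$, $r$, $t$ for the quantities $n_b$, $n_r$, $n_t$ of \cite{DOP}. Let $X_{ik}$ be the rank of boat $i$ in race $k$. The $r$ columns of $X$ are independent uniform permutations of $[n]=\{1,\dots,n\}$. The row $X_i$ lies in $\Omega=[n]^r$, and the score of boat $i$ is $S_i=s(X_i)$, where $s(x)=x_1+\dots+x_r$. A virtual boat with score $t$ has final rank
\[
M_t=1+\#\{i:S_i<t\}.
\]

Let $\mu_k$ be the law of a sum of $k$ independent uniform elements of $[n]$, and $\sigma_k^2=k(n^2-1)/12$ its variance. Each score has law $\mu=\mu_r$, mean $\bar s=r(n+1)/2$ and variance $\sigma^2=\sigma_r^2$. The vector $S$ lies in
$\mathcal H=\{\mathbf s\in\mathbb Z^n:\sum_is_i=n\bar s\}$. We compare three laws on $\mathcal H$:
\begin{itemize}
\item $P$, the true law of $S$;
\item $Q$, the product law $\mu^{\otimes n}$ conditioned on $\mathcal H$;
\item $G$, the product law $\gamma^{\otimes n}$ conditioned on $\mathcal H$, where $\gamma(s)\propto e^{-\lambda(s-\bar s)^2/2}$ on $\mathbb Z$ and $\lambda=12/(rn(n+1))$.
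\end{itemize}
Thus $G$ is the gaussian density of \cite[eq.~(5)]{DOP}, restricted to integer points and normalized. We write $d(P,Q)=\frac12\sum_{\mathbf s}|P(\mathbf s)-Q(\mathbf s)|$.

Give $\Omega$ the uniform measure, and let $U$ be a uniform point of it. The \emph{fibre} of $x\in\Omega$ is the set of points with the same score. We identify $L^2(\mu)$ with the functions in $L^2(\Omega)$ that are constant on fibres, and call $T$ the orthogonal projection onto them. For $J\subset[r]$, let $E_J$ be the conditional expectation given $(x_k)_{k\in J}$. The Hoeffding decomposition reads $E_J=\sum_{I\subset J}\Pi_I$, with mutually orthogonal projections $\Pi_I$. Put $\Pi_d=\sum_{|I|=d}\Pi_I$. In particular $\Pi_1$ projects onto the centered functions of the form $\sum_kg_k(x_k)$.

The positive semidefinite operator $B=T\Pi_1T$ acts on a centered function $\psi$ of the score by
\[
B\psi(s)=r\,\E\big[\,\E[\psi(s(U))\mid U_1]\;\big|\;s(U)=s\big].
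\]
Let $\beta_1\ge\beta_2\ge\cdots$ be its nonzero eigenvalues, with orthonormal eigenfunctions $\psi_j$. We have $\beta_1=1$ and $\psi_1(s)=(s-\bar s)/\sigma$, and we shall see that $\beta_2\le1/(2r-1)$. Define
\begin{equation}\label{Lambda}
Z_j=\frac1{\sqrt n}\sum_{i=1}^n\psi_j(s_i),\qquad
\Lambda(\mathbf s)=\prod_{j\ge2}\frac1{\sqrt{1-\beta_j}}\exp\Big[-\frac{\beta_jZ_j^2}{2(1-\beta_j)}\Big].
\end{equation}
Throughout, $c$ and $C$ are positive absolute constants, and $\varphi$ and $\mathcal N$ are the standard normal density and distribution function.

\begin{theorem}\label{main}
As $n\to\infty$, uniformly in $r\ge3$,
\begin{equation}\label{mainformula}
\sum_{\mathbf s\in\mathcal H}\big|P(\mathbf s)-\Lambda(\mathbf s)Q(\mathbf s)\big|\longrightarrow0 .
\end{equation}
Moreover $P$ and $Q$ are mutually contiguous for every sequence $r=r(n)\ge3$, and
\begin{equation}\label{PQ}
c/r-o(1)\le d(P,Q)\le C/r+o(1).
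\end{equation}
\end{theorem}

\begin{theorem}\label{gauss}
As $n\to\infty$, uniformly in $r\ge3$,
\begin{equation}\label{profile}
d(P,G)=2\,\mathcal N\Big(\frac1r\sqrt{\frac{3n}{200}}\Big)-1+o(1).
\end{equation}
\end{theorem}

The three laws are invariant under relabelling of the boats, and the function $t\mapsto M_t$ determines the scores up to relabelling. Hence (\ref{PQ}) and (\ref{profile}) also hold for the laws of this entire function. For the example $n=200$, $r=30$ of \cite{DOP}, the main term of (\ref{profile}) is about $0.046$.

\section{The limit of many boats: the case $r\ge3$}

\subsection{Sketch and basic properties}

It is enough to consider a sequence $r=r(n)\ge3$, and we may pass to subsequences. We therefore assume that one of the following holds:
\[
\text{(I)}\quad 3\le r\le\log^2n,\qquad\qquad\text{(II)}\quad r>\log^2n .
\]
We reveal the scores one at a time. While many boats remain, an exchange identity gives the law of the next score to first order (Section \ref{first}). This fails for the last boats, and for them we show directly that the likelihood ratio has stopped changing (Section \ref{last}). The two parts are joined in Section \ref{solution}.

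We first collect some facts on a single score. The law $\mu_k$ is symmetric and unimodal. A standardized rank is bounded by $\sqrt3$, and for $|\theta|\le\pi$
\begin{equation}\label{cf}
|\hat\mu_1(\theta)|=\Big|\frac{\sin(n\theta/2)}{n\sin(\theta/2)}\Big|
\le\min\Big\{e^{-c\min(n^2\theta^2,1)},\frac{\pi}{n|\theta|}\Big\}.
\end{equation}
Because of these two bounds, the usual Fourier inversion proof of the local Edgeworth expansion \cite[Ch.~VII]{Pe} is uniform in $n\ge2$. With $x=(s-k(n+1)/2)/\sigma_k$ it gives, uniformly in $s\in\mathbb Z$,
\begin{equation}\label{edge}
\sigma_k\mu_k(s)=\varphi(x)\Big[1+\frac{\kappa H_4(x)}{24k}+\frac{R(x)}{k^2}\Big]+O(k^{-3}),
\qquad \kappa=-\frac65\,\frac{n^2+1}{n^2-1}.
\end{equation}
Here the $H_l$ are the monic Hermite polynomials for $\varphi$, and $R$ is a combination of $H_6$ and $H_8$ with bounded coefficients. In particular $\mu_k\le C/\sigma_k$.

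For $\gamma$, note that $\lambda\sigma^2=1-1/n$. By Poisson summation, each moment of $\psi_1$ under $\gamma$ is the standard normal one up to $O(1/n)$, and the centered characteristic function of $\gamma$ is $e^{-\theta^2/2\lambda}+O(e^{-c/\lambda})$ on $[-\pi,\pi]$. So for both $\nu=\mu$ and $\nu=\gamma$,
\begin{equation}\label{llt}
\sigma\sqrt k\,\nu^{*k}(s)=\varphi\Big(\frac{s-k\bar s}{\sigma\sqrt k}\Big)+o(1)
\end{equation}
uniformly in $s$, when $k\to\infty$ with $k\le n$.

\begin{lemma}\label{cond}
Let $\nu\in\{\mu,\gamma\}$, and condition $\nu^{\otimes n}$ on $\mathcal H$.

(a) If $m=n-N\to\infty$, the first $N$ coordinates have, with respect to $\nu^{\otimes N}$, the density
\begin{equation}\label{marg}
\sqrt{\frac nm}\,\Big(\exp\Big[-\frac1{2m}\Big(\sum_{i\le N}\psi_1(s_i)\Big)^2\Big]+o(1)\Big),
\end{equation}
with a uniform error. In particular this density is at most $C$ for $N\le2n/3$.

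(b) If $\chi=\chi_n$ satisfies $\E_\nu\chi=\E_\nu\chi\psi_1=0$, $\E_\nu\chi^2\to v$ and $\E_\nu\chi^4=o(n)$, then $n^{-1/2}\sum_i\chi(s_i)$ tends in law to a centered gaussian of variance $v$.
\end{lemma}

\begin{proof}
The density is $\nu^{*m}(n\bar s-\sum_{i\le N}s_i)/\nu^{*n}(n\bar s)$, so (a) follows from (\ref{llt}). For (b), take $m=\lfloor\epsilon n\rfloor$. Under the product law, $n^{-1/2}\sum_{i\le N}\psi_1(s_i)$ and $n^{-1/2}\sum_{i\le N}\chi(s_i)$ tend to independent gaussians, by Lyapunov's theorem. The density (\ref{marg}) is asymptotically a bounded continuous function of the first sum, so conditioning does not change the limit of the second. By (a), the remaining $m$ terms have second moment $O(\epsilon)$. Let $\epsilon\to0$.
\end{proof}

Next we bound the spectrum of $B$. The comparison with two summands is in the manner of Johnson \cite{Jo}.

\begin{lemma}\label{spec}
We have
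\[
\beta_j\le\Big[1+\frac{(r-1)(j-1)(j+2)}2\Big]^{-1},\qquad \beta_2\ge\frac{2+\kappa}{2r+\kappa}.
\]
In particular $\beta_j\le\min\{1/5,\,C/(rj^2)\}$ for $j\ge2$ and $r\ge3$. Moreover $\Pi_1\psi_j=\sum_kg_j(x_k)$ with $\|g_j\|_\infty^2\le C\log n$.
\end{lemma}

\begin{proof}
For a centered function $g$ on $[n]$, put
\[
\mathcal Kg(u)=\E\big[\E[g(U_1)\mid U_1+U_2]\mid U_1=u\big],\qquad \Gamma(u)=\sum_{v\le u}g(v).
\]
Then
\[
\mathcal Kg(u+1)-\mathcal Kg(u)=\frac1n\Big(-\frac{\Gamma(u)}{n-u}-\frac{\Gamma(u)}u\Big)=-\frac{\Gamma(u)}{u(n-u)}.
\]
If $g$ is a monic polynomial of degree $j$, then $\Gamma$ is a polynomial vanishing at $0$ and $n$. So $\mathcal Kg$ is a polynomial of degree $j$ with leading coefficient $1/(j(j+1))$. Since $\mathcal K$ is self-adjoint, its eigenfunctions are the orthogonal polynomials, with these eigenvalues.

Let $\psi\in L^2(\mu)$ be centered. Put $g=E_{\{1\}}\psi$ and $\tilde g=E_{\{1,2\}}\psi$, which is a function of $x_1+x_2$. Then
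$\|g\|^2=\langle g,\tilde g\rangle\le\langle g,\mathcal Kg\rangle^{1/2}\|\tilde g\|$.
Impose the $j-1$ linear conditions that $g$ be orthogonal to all polynomials of degree less than $j$. Then $\|\tilde g\|^2\ge j(j+1)\|g\|^2$, and
\[
\|\psi\|^2\ge r\|g\|^2+\binom r2\big(\|\tilde g\|^2-2\|g\|^2\big)
\ge r\|g\|^2\Big[1+\frac{(r-1)(j-1)(j+2)}2\Big].
\]
As $\langle\psi,B\psi\rangle=r\|g\|^2$, the min-max principle gives the upper bound. The lower bound is the Rayleigh quotient of $\psi_1^2-1$, which is orthogonal to $\psi_1$.

Finally $g(u)=n^{-1}\sum_v\tilde g(u+v)$. If $\|\psi\|=1$, the Cauchy--Schwarz inequality gives $g(u)^2\le n^{-2}\sum_{s=2}^{2n}1/\mu_2(s)\le C\log n$.
\end{proof}

We shall use two covariance formulae. Each is elementary for one race and extends to $r$ races by tensor products. First, for any function $h$ on $\Omega$, the covariance of $h(X_1)$ and $h(X_2)$ is $\sum_{d\ge1}(1-n)^{-d}\|\Pi_dh\|^2$. Hence
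\begin{equation}\label{lhs}
\Var\sum_{i\le N}h(X_i)\le2N\|h\|^2 .
\end{equation}
Second, let $A=A_1\times\dots\times A_r$, where the $A_k$ are independent uniform $m$-element subsets of $[n]$. Let $f=(n/m)^r1_A$ be the density of the uniform law on $A$. Then
\begin{equation}\label{cov}
\E\langle f,h\rangle^2=\sum_{d\ge0}\rho^d\|\Pi_dh\|^2,\qquad\rho=\frac{n-m}{m(n-1)}\le\frac1m .
\end{equation}

\begin{lemma}\label{HS}
For $|J|=j$, let $\tau_j=\|TE_J\|_{HS}^2$ be the squared Hilbert--Schmidt norm. If $U'$ is uniform on the fibre of $U$, then $\tau_j=n^j\,\PP(U'_k=U_k\text{ for all }k\in J)$, and
\[
\tau_j\le\frac{Cr}{r-j}\quad(j<r),\qquad\tau_r\le rn .
\]
For $m\ge2$ and any function $g$ on $\Omega$,
\begin{align}
\E\|T(g(f-1))\|^2&\le\|g\|_\infty^2\,(Cm^{-1}+rn\,m^{-r}),\label{HS1}\\
\E\|T(f-1-\Pi_1f)\|^2&\le Cm^{-2}+rn\,m^{-r}.\label{HS2}
\end{align}
\end{lemma}

\begin{proof}
The formula for $\tau_j=\operatorname{tr}(TE_J)$ follows by writing out the two kernels, and $\tau_r=\dim L^2(\mu)\le rn$. For $k=r-j\ge1$, let $W$ be the sum of the $k$ coordinates of $U$ outside $J$. The same formula reads
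\[
\tau_j=\sum_s\E[\mu_k(W)\mid s(U)=s].
\]
Unimodality, the bound $\mu_k\le C/\sigma_k$ and Chebyshev's inequality give
$\mu_k(w)\le C\sigma_k^{-1}(1+|w-\E W|/\sigma_k)^{-2}$.
Given $s(U)=s$, the coordinates are exchangeable with fixed sum, hence nonpositively correlated. So $W-\E W$ has conditional mean $k(s-\bar s)/r$ and conditional variance at most $kn^2/4\le4\sigma_k^2$. By Chebyshev's inequality again,
\[
\tau_j\le\frac C{\sigma_k}\sum_s\Big(1+\frac{k|s-\bar s|}{r\sigma_k}\Big)^{-2}\le\frac{Cr}k .
\]

Regard $g$ as a multiplication operator. Comparing kernels gives $\|TgE_J\|_{HS}^2\le\|g\|_\infty^2\tau_{|J|}$, and so
\[
\sum_{d<r}(2^{-d}-2^{-r})\|Tg\Pi_d\|_{HS}^2=2^{-r}\sum_{J\ne[r]}\|TgE_J\|_{HS}^2\le C\|g\|_\infty^2 .
\]
Also $\|Tg\Pi_r\|_{HS}^2\le rn\|g\|_\infty^2$. By (\ref{cov}), the left side of (\ref{HS1}) is $\sum_{d\ge1}\rho^d\|Tg\Pi_d\|_{HS}^2$. The left side of (\ref{HS2}) is the same sum over $d\ge2$, with $g=1$. Both bounds follow because $\rho\le1/m\le1/2$.
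\end{proof}

\subsection{The last boats}\label{last}

Let $L=dP/dQ$, and let $L_N=\E_Q[L\mid s_1,\dots,s_N]$ be the likelihood ratio of the first $N$ scores.

\begin{proposition}\label{end}
There is $m_0\to\infty$, with $m_0=o(n)$, such that $N_0=n-m_0$ satisfies $\E_Q|L-L_{N_0}|\to0$. In case (I) one can take $m_0=\lceil n^{5/9}\rceil$.
\end{proposition}

Case (I) needs two lemmas. The first says that, given all the scores, the ranks of one boat are still nearly uniform on their fibre. We use Radhakrishnan's entropy argument with a random order \cite{Ra}. The idea that nearly maximal entropy forces nearly uniform marginals comes from work on perfect matchings \cite{CK,Ka}.

Let $\mathcal G$ be the information in $(S,X_n)$. For $i<n$, let $u_i$ be the uniform law on the fibre of $X_i$, and write the law of $X_i$ given $\mathcal G$ as $w_iu_i$.

\begin{lemma}\label{entropy}
In case (I),
\[
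\eta:=\E\sum_xu_i(x)\big(\sqrt{w_i(x)}-1\big)^2\le Cn^{-2/3}\log^3n .
\]
\end{lemma}

\begin{proof}
Put $\omega_i=\min(w_i,4)$, $q_i=\omega_iu_i$ and $\bar q=\E\,q_i(\Omega)\le1$. For $w\ge0$ and $\omega=\min(w,4)$ we have $w\log\omega-\omega+1\ge(\sqrt w-1)^2$. Hence
\begin{equation}\label{eta}
\eta\le\E\log\omega_i(X_i)+1-\bar q .
\end{equation}
Write $\Ent$ for Shannon entropy. Since $\mathcal G$ is generated by $S_1,\dots,S_{n-1},X_n$, subadditivity gives
\begin{equation}\label{lower}
\Ent(X\mid\mathcal G)\ge r\log\big((n-1)!\big)-(n-1)\Ent(\mu).
\end{equation}

Now reveal $X_1,\dots,X_{n-1}$ in an independent uniform order. Let $D_i$ be the set of $x\in\Omega$ such that, in every race $k$, the rank $x_k$ is held by boat $i$ or by a boat revealed after it. This set contains $X_i$ and is known just before $X_i$ is revealed. Apply the chain rule, and then Gibbs' inequality with the law $q_i/q_i(D_i)$ on $D_i$:
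\begin{equation}\label{upper}
\Ent(X\mid\mathcal G)\le\sum_{i<n}\Big(r\log n-\Ent(\mu)-\E\log\omega_i(X_i)+\E\log q_i(D_i)\Big).
\end{equation}

Suppose that $j-1$ boats come after $i$, where $j$ is uniform on $[n-1]$, and put $\theta=j/(n-1)$. Let $r-\delta(x)$ be the number of distinct boats, other than $i$, that hold coordinates of $x$. Given $X$ and $j$, the event $x\in D_i$ has probability at most $\theta^{r-\delta(x)}$. Let $X_i'$ have law $u_i$ given $X$. Since $q_i\le4u_i$,
\[
\E[q_i(D_i)\mid j]\le\theta^r(\bar q+y_j),\qquad y_j=4\sum_{d\ge1}\theta^{-d}\,\PP(\delta(X_i')=d).
\]
For $y\ge0$ we have
\[
\log(\bar q+y)\le\log(1+y)-\frac{1-\bar q}{1+y}\le\bar q-1+2\log(1+y).
\]
Apply Jensen's inequality in (\ref{upper}), and combine with (\ref{eta}) and (\ref{lower}). The factorials and $\Ent(\mu)$ cancel, leaving
\begin{equation}\label{etasum}
(n-1)\eta\le r+2\sum_{j=1}^{n-1}\log(1+y_j).
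\end{equation}

It remains to bound $y_j$. The number $\delta(X_i')$ counts the races $k$ in which the holder of $X'_{ik}$ is either boat $i$, or another boat that was already the holder in an earlier race. There are at most $r^{2d}$ ways to choose $d$ races and to specify for each of them boat $i$ or an earlier race. Given $X_i$ and $X_i'$, the holders in the races with $X'_{ik}\ne X_{ik}$ are independent and uniform among the other $n-1$ boats. By Lemma \ref{HS}, a specification that names boat $i$ exactly $e$ times has probability at most $\tau_en^{-e}(n-1)^{-(d-e)}$. Therefore
\[
\PP(\delta(X_i')=d)\le Cr\Big(\frac{r^2}{n-1}\Big)^d\quad(d<r),\qquad\PP(\delta(X_i')=r)\le rn^{1-r}.
\]
For $j\ge n^{1/3}$ and large $n$, this gives $y_j\le Cr^3/j+4rn/j^3$. For smaller $j$ we use $y_j\le4n^r$. The right side of (\ref{etasum}) is thus at most $Cr^3\log n+Crn^{1/3}\log n$.
\end{proof}

The second lemma is a spectral gap. On $[n]^k$ with the uniform measure, let $\mathcal E_{ab}$ be the projection that averages over the coordinates $a,b$ at fixed sum. The reduction to three coordinates is Caputo's \cite{Ca}, and the further reduction to a one-variable operator is due to Carlen, Carvalho and Loss \cite{CCL}.

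\begin{lemma}\label{gap}
For all $n$, all $k\ge3$ and every function $F$ on $[n]^k$,
\[
\big\|F-\E[F\mid x_1+\dots+x_k]\big\|^2\le\frac Ck\sum_{a<b}\|F-\mathcal E_{ab}F\|^2 .
\]
\end{lemma}

\begin{proof}
First take $k=3$ and fix the total. Shift the coordinates to $\{0,\dots,\ell\}$. By reflection we may assume that the total is at most $3\ell/2$. If it is less than $\ell$, we replace $\ell$ by it. Apart from the trivial total $0$, we may thus write the total as $\ell+a$, with $\ell\ge1$ and $0\le a\le\ell/2$.

The self-adjoint operator $\mathcal Kg(x)=\E[g(x_2)\mid x_1=x]$ averages $g$ over $[a-x,\ell]$ if $x\le a$, and over $[0,\ell+a-x]$ if $x\ge a$. Put $\Delta g(e)=g(e)-g(e-1)$ for $1\le e\le\ell$. Summation by parts gives $\Delta\mathcal Kg=-\frac12\mathcal M\Delta g$, where $\mathcal M$ is the stochastic matrix with rows
\[
\mathcal M(e,e')\propto
\begin{cases}
(\ell+1-e')\,1\{e'>a-e\},&e\le a,\\
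e'\,1\{e'\le\ell+a+1-e\},&e>a.
\end{cases}
\]
Let $d=\lceil(\ell-a)/2\rceil$, so that $d\ge\ell/4$ and $a+2d\le\ell+1$. For $e\le a+d$ and $1\le j\le d$ we have $\mathcal M(e,a+j)\ge2j/(\ell(\ell+1))$. These lower bounds add up to at least $1/16$. Moreover every row gives mass at least $1/16$ to $[1,a+d]$. So all rows of $\mathcal M^2$ dominate a common measure of mass $1/256$, and $\mathcal M^2$ contracts the oscillation of a function by the factor $255/256$.

Suppose that $\mathcal Kg=\theta g$ with $g$ nonconstant. Either $\Delta g$ is constant and $\theta=-1/2$, or $4\theta^2\le255/256$. In both cases $-1/2\le\theta\le1/2-c$.

At fixed total, $\mathcal E_{23},\mathcal E_{13},\mathcal E_{12}$ project onto the functions of $x_1,x_2,x_3$ respectively. On centered functions, their sum has the same nonzero eigenvalues as the $3\times3$ block Gram matrix with $I$ on the diagonal and $\mathcal K$ elsewhere. These are of the form $1+2\theta$ or $1-\theta$, and so are at most $2-c$. Hence, for any triple $V$ of coordinates, the operator $\mathcal D_V=\sum_{\{a,b\}\subset V}(I-\mathcal E_{ab})$ satisfies $\mathcal D_V^2\ge(1+c)\mathcal D_V$.

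For general $k$, let $\mathcal D=\sum_{a<b}(I-\mathcal E_{ab})$. Projections for disjoint pairs commute, so their products are nonnegative. Expanding the square gives
\[
\mathcal D^2\ge\mathcal D+\sum_V(\mathcal D_V^2-\mathcal D_V)\ge(1+c(k-2))\,\mathcal D .
\]
The kernel of $\mathcal D$ consists of the functions of the total, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{end}]
\emph{Case (I).} We work on $\Omega^n$ with the uniform measure. Let $F^2=dP/d\mu^{\otimes n}$, with $F\ge0$. Let $W$ be the density of $(X_1,X_2,S_3,\dots,S_n)$ with respect to the product of its marginals. Both are regarded as functions on $\Omega^n$. If $T_i$ denotes $T$ acting on row $i$, then $F^2=T_1T_2W$.

After relabelling the boats, Lemma \ref{entropy} says that $\|\sqrt W-\sqrt{T_iW}\|^2=\eta$ for $i=1,2$. Averaging decreases the Hellinger distance, so $\|\sqrt W-F\|\le2\sqrt\eta$.

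The function $W$ is invariant under the swap of $x_{12}$ and $x_{22}$. So $F$ is within $4\sqrt\eta$ of its own image under this swap. That image depends on $x_{11}$ and $x_{22}$ only through their sum. It follows that
\[
\|F-\mathcal E_{ab}F\|\le4\sqrt\eta
\]
for the entries $a=(1,1)$ and $b=(2,2)$. Now $F$ is invariant under permuting the rows and under permuting the entries of any one row. So the bound holds for any two entries in different rows. For two entries in the same row the left side vanishes.

Apply Lemma \ref{gap} to the $rm_0$ entries of the last $m_0$ rows. It gives a function $F'$ of the first $N_0$ scores and of the total, with
\[
\|F-F'\|^2\le Crm_0\eta\le Cn^{-1/9}\log^5n .
\]
Since $\|F\|=1$, we get $\|F^2-F'^2\|_1\to0$. So $L$ is within $o(1)$, in $L^1(Q)$, of a function of $s_1,\dots,s_{N_0}$. It is then within $o(1)$ of $L_{N_0}$.

\emph{Case (II).} Fix $m\ge2$ and put $N=n-m$. Let $A_k$ be the set of ranks of the last $m$ boats in race $k$. Given $X_1,\dots,X_N$, the variable $\psi_1(S_{N+1})$ is a sum of $r$ independent terms bounded by $C/\sqrt r$. Its mean is $z=-m^{-1}\sum_{i\le N}\psi_1(S_i)$, with $\E z^2\le1$. Its variance tends to $1-1/m$ in probability, by the law of large numbers over the races. Its centered characteristic function therefore converges locally uniformly, in probability, to the gaussian one.

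By (\ref{cov}) and (\ref{cf}), the conditional characteristic function $\hat\mu_A$ of $S_{N+1}$ satisfies
\[
\E|\hat\mu_A(\theta)|^2=\big(\rho+(1-\rho)|\hat\mu_1(\theta)|^2\big)^r\le e^{-cr\min(n^2\theta^2,1)} .
\]
Thus, for $b\ge1$,
\[
\sigma\int_{b/\sigma\le|\theta|\le\pi}\E|\hat\mu_A(\theta)|\,d\theta\le Ce^{-cb^2}+C\sigma e^{-cr},
\]
and the last term tends to zero in case (II). By Fourier inversion, $\sigma\,\PP(S_{N+1}=s\mid X_1,\dots,X_N)$ is approximated, uniformly in $s$ and in probability, by the gaussian density of mean $z$ and variance $1-1/m$ at the point $\psi_1(s)$.

Under $Q$, the conditional law of the next score is $\mu(s)\mu_{r(m-1)}(\Sigma-s)/\mu_{rm}(\Sigma)$, where $\Sigma=m(\bar s+\sigma z)$. By (\ref{edge}) it has the same approximation for bounded $z$. The total variation distance between the two conditional laws therefore tends to zero in probability. Averaging given $S_1,\dots,S_N$, we obtain $\E_Q|L_{N+1}-L_N|\to0$.

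Since $L=L_{n-1}$, we have $\E_Q|L-L_{n-m_0}|\to0$ for every fixed $m_0$. The same then holds for some $m_0\to\infty$ growing slowly enough.
\end{proof}

\subsection{The law of the next score}\label{first}

From now on $0\le N<N_0$ and $m=n-N$. Let $\F_N$ be the information in $S_1,\dots,S_N$, and let $p_N$ be the density, with respect to $\mu$, of $S_{N+1}$ given $\F_N$. Put
\[
Y_{j,N}=\sum_{i\le N}\psi_j(S_i),\qquad a_{j,N}=\frac{\beta_j}{n-\beta_jN},\qquad
\xi_N=-\sum_{j\in\mathcal J}a_{j,N}Y_{j,N}\,\psi_j .
\]
Here $\mathcal J=\{j:\beta_j\ge\log^{-4}n\}$ in case (I), and $\mathcal J=\{1\}$ in case (II). In both cases Lemma \ref{spec} gives
\begin{equation}\label{tail}
\sum_{j\notin\mathcal J}\beta_j\le C/\log^2n .
\end{equation}
The letter $K$ denotes a fixed power of $\log n$ in case (I) and a constant in case (II). It may change from line to line, and always $K=m_0^{o(1)}$.

Let $A$ be the product of the sets of ranks of the last $m$ boats, with density $f$ as in (\ref{cov}). Put $h_j=\Pi_1\psi_j$, so that $Th_j=\beta_j\psi_j$ and $\|h_j\|^2=\beta_j$. Since $h_j$ is additive over the races and centered,
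\[
V_j:=\langle f,h_j\rangle=\frac1m\sum_{i>N}h_j(X_i)=-\frac1m\sum_{i\le N}h_j(X_i).
\]
In particular $V_1=-a_{1,N}Y_{1,N}$.

By Lemma \ref{spec}, $|\mathcal J|\le K$, and in case (I) $\|h_j\|_\infty+\|\psi_j\|_\infty\le K$ for $j\in\mathcal J$. In both cases, for $j\in\mathcal J$,
\begin{equation}\label{mom}
\|\psi_j\|_8\le K,\qquad \E V_j^8+\E(a_{j,N}Y_{j,N})^8\le K/m^4 .
\end{equation}
Indeed, Hoeffding's comparison of sampling without and with replacement \cite[Theorem~4]{Ho}, applied in each race, shows that $V_j$ is subgaussian with variance parameter $r\|g_j\|_\infty^2/m\le K/m$. This settles $j=1$, for which $r\|g_1\|_\infty^2\le3$. If $j\ge2$ we are in case (I) and $a_{j,N}\le C/n$. A transposition in one race changes the centered variable $Y_{j,N}$ by at most $K$. Azuma's inequality, with the $rn$ ranks revealed one by one, then gives $\E Y_{j,N}^8\le Kn^4$.

\begin{proposition}\label{next}
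$\sum_{N<N_0}\E\|p_N-1-\xi_N\|^2\to0$.
\end{proposition}

\begin{proof}
We have $p_N=\E[Tf\mid\F_N]$ and $T\Pi_1f=\sum_jV_j\psi_j$. By (\ref{HS2}), the term $T(f-1-\Pi_1f)$ contributes at most a constant times $\sum_{m>m_0}(m^{-2}+rn\,m^{-r})$. This tends to zero: in case (I) because $rn/m_0^2\to0$, and in case (II) because $rn2^{-r}\to0$. Since $\E V_j^2\le\beta_j/m$, the indices $j\notin\mathcal J$ contribute $O(1/\log n)$, by (\ref{tail}). The index $j=1$ gives no error. This finishes case (II).

In case (I), fix $j\in\mathcal J$ with $j\ge2$, and drop the indices. We must bound
\[
\varepsilon=\E[V\mid\F_N]+aY .
\]
By (\ref{mom}), the values $N<\sqrt n$ contribute at most $K/\sqrt n$ to $\sum_N\E\varepsilon^2$. For $N\ge\sqrt n$ we shall prove that
\begin{equation}\label{L1}
\E|\varepsilon|\le Km^{-1/2}n^{-1/9}.
\end{equation}
Together with (\ref{mom}), this gives $\E\varepsilon^2\le(\E|\varepsilon|)^{2/3}(\E\varepsilon^4)^{1/3}\le Km^{-1}n^{-2/27}$. The sum of these bounds over $N$ and $j$ tends to zero, as required.

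\emph{The exchange identity.} Let $g=h-\beta\psi$, so that $Tg=0$ and $\|g\|_\infty\le K$. Put
\[
k_x(y)=\big(g(x)-g(y)\big)\frac{1\{s(y)=s(x)\}}{\mu(s(x))},\qquad
\Phi(x)=\langle f-1,k_x\rangle .
\]
Thus $\Phi=g\,T(f-1)-T(g(f-1))$. Exchanging two boats with equal scores changes no score. Hence $\E[k_{X_i}(X_n)\mid\F_N]=0$ for $i\le N$. Given $X_1,\dots,X_N$, the row $X_n$ has density $f$. Also $\langle1,k_x\rangle=g(x)$. Therefore
\begin{equation}\label{exchange}
\E\Big[\sum_{i\le N}\big(g(X_i)+\Phi(X_i)\big)\;\Big|\;\F_N\Big]=0 .
\end{equation}
Now $\sum_{i\le N}g(X_i)=-mV-\beta Y$. With $\delta=\langle\psi,f-1-\Pi_1f\rangle$, we also have
\[
\langle\Phi,1\rangle=-\langle g,f\rangle=-(1-\beta)V+\beta\delta .
\]
So (\ref{exchange}) becomes
\begin{equation}\label{solve}
(n-\beta N)\,\varepsilon=\E[N\beta\delta+\mathcal R\mid\F_N],\qquad
\mathcal R=\sum_{i\le N}\Phi(X_i)-N\langle\Phi,1\rangle .
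\end{equation}
Here $n-\beta N\ge4n/5$, and $\E|\delta|\le1/m$ by (\ref{cov}). It remains to bound $\mathcal R$.

\emph{The mean of $\mathcal R$ given $A$.} Given $A$, the first $N$ boats share the unused ranks by independent uniform permutations. Let $\bar f$ be the density of the uniform law on $\prod_k([n]\setminus A_k)$. Then
\[
\frac1N\E[\mathcal R\mid A]=\langle\Phi,\bar f-1\rangle
=\langle T(g(\bar f-1)),T(f-1)\rangle-\langle T(g(f-1)),T(\bar f-1)\rangle .
\]
Apply (\ref{HS1}) to $f$ and to $\bar f$. Since $m,N\ge\sqrt n$ and $r\ge3$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{bias}
\E\big|\E[\mathcal R\mid A]\big|\le K\sqrt{N/m}.
\end{equation}

\emph{The variance of $\mathcal R$ given $A$.} By (\ref{lhs}), applied with $N$ in place of $n$, we have $\E\Var(\mathcal R\mid A)\le2N\,\E\Phi(X_1)^2$. Condition on $X_1=x$. Then $A$ is a random product set inside $\Omega'=\prod_k([n]\setminus\{x_k\})$, and $\langle f,k_x\rangle$ is the average of $k_x$ over $A$.

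The conditional mean of $\Phi(x)$ is the difference between the averages of $k_x$ over $\Omega'$ and over $\Omega$. Its absolute value is at most $K(r/n+\pi(x))$, where $\pi(x)$ is the fraction of the fibre of $x$ that lies outside $\Omega'$. By Lemma \ref{HS}, $\E\pi(X_1)^2\le\E\pi(X_1)\le r\tau_1/n\le K/n$.

For the conditional variance we use (\ref{cov}) on $\Omega'$, marking its projections by primes. Let $\theta=n^{-1/3}\ge1/m$, and let $J$ contain each race independently with probability $\theta$. The variance is at most
\[
\frac1{m\theta}\sum_{d\ge0}\theta^d\|\Pi'_dk_x\|_{L^2(\Omega')}^2
=\frac1{m\theta}\,\E_J\|E'_Jk_x\|_{L^2(\Omega')}^2
\le\frac C{m\theta}\,\E_J\big\|E_J|k_x|\big\|^2 ,
\]
where $\E_J$ averages over $J$, and we used $(n/(n-1))^{2r}\le C$. The average of $\|E_J|k_x|\|^2$ over $x$ is at most $K\tau_{|J|}$. Moreover $\E_J\tau_{|J|}\le Cr+rn\theta^r\le Cr$. Altogether,
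\[
\E\Phi(X_1)^2\le K/(m\theta)\le Kn^{-2/9}.
\]

Inserting this and (\ref{bias}) in (\ref{solve}), we find
\[
\E|\varepsilon|\le K\big(m^{-1}+(mn)^{-1/2}+n^{-1/2-1/9}\big).
\]
This implies (\ref{L1}), because $n^{5/9}\le m\le n$.
\end{proof}

\subsection{Recursion relation and proof of Theorem \ref{main}}\label{solution}

The density of $(S_1,\dots,S_{N_0})$ with respect to $\mu^{\otimes N_0}$ is $\ell=\prod_{N<N_0}p_N(S_{N+1})$. We evaluate it under $P$, using the standard comparison of likelihoods through conditional Hellinger distances (cf.\ \cite{KLS}). The symbol $o_P(1)$ denotes a term tending to zero in probability.

Let $v_N=(1+\xi_N/2)/\sqrt{1+\|\xi_N\|^2/4}$, a unit vector of $L^2(\mu)$. For $p\ge0$ and real $\xi$,
\[
|\sqrt p-1-\xi/2|\le2(|p-1-\xi|+\xi^2),
\]
as one checks separately for $|\xi|\le1$ and $|\xi|>1$. Proposition \ref{next} and (\ref{mom}) therefore give $\sum_N\E\|\sqrt{p_N}-v_N\|^2\to0$.

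Put $\zeta_N=(v_N/\sqrt{p_N})(S_{N+1})-1$. Then
\[
\E[\zeta_N\mid\F_N]=-\tfrac12\|\sqrt{p_N}-v_N\|^2,\qquad
\E[\zeta_N^2\mid\F_N]\le\|\sqrt{p_N}-v_N\|^2 .
\]
So $\sum\zeta_N$ and $\sum\zeta_N^2$ are $o_P(1)$, and $\ell=(1+o_P(1))\prod_Nv_N(S_{N+1})^2$. By (\ref{mom}), $\E\xi_N(S_{N+1})^4+\E\|\xi_N\|_4^4\le K/m^2$. We may thus expand the logarithms:
\begin{equation}\label{expand}
\log\ell=\sum_{N<N_0}\Big(\xi_N(S_{N+1})-\tfrac14\xi_N(S_{N+1})^2-\tfrac14\|\xi_N\|^2\Big)+o_P(1).
\end{equation}

Let $b_N$ be either of the functions $\xi_N^2-\|\xi_N\|^2$ and $\sum_{j\in\mathcal J}a_{j,N}(\psi_j^2-1)$. It is $\F_N$-measurable and centered under $\mu$. Since $a_{j,N}\le1/m$, it satisfies $\E\|b_N\|^2+\E b_N(S_{N+1})^2\le K/m^2$. The martingale part of $\sum_Nb_N(S_{N+1})$ thus has variance at most $K/m_0$. Its drift $\sum_N\langle b_N,p_N-1\rangle$ is at most $K/\sqrt{m_0}$ in $L^1$, by Proposition \ref{next} and (\ref{mom}). So the sum is $o_P(1)$, and (\ref{expand}) becomes
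\[
\log\ell=\sum_{j\in\mathcal J}\sum_{N<N_0}\Big(-aY\psi-\tfrac12a^2Y^2+\tfrac12a(1-\psi^2)\Big)+o_P(1),
\]
where $a=a_{j,N}$, $Y=Y_{j,N}$ and $\psi=\psi_j(S_{N+1})$.

We have the recursion $a_{j,N+1}=a/(1-a)$, $Y_{j,N+1}=Y+\psi$. It shows that the summand is the increment of $\frac12\log a_{j,N}-\frac12a_{j,N}Y_{j,N}^2$, up to an error
\[
O(a^2+a^2\psi^2+a^2|Y\psi|+a^3Y^2)
\]
of mean at most $Km^{-3/2}$. The sum telescopes:
\begin{equation}\label{loglik}
\log\ell=\sum_{j\in\mathcal J}\Big(-\tfrac12\log(1-\beta_jN_0/n)-\tfrac12a_{j,N_0}Y_{j,N_0}^2\Big)+o_P(1).
\end{equation}

The term $j=1$ is $\frac12\log(n/m_0)-Y_{1,N_0}^2/(2m_0)$, and $\E Y_{1,N_0}^2\le m_0$. Up to $o_P(1)$, this term is the logarithm of the density (\ref{marg}) of $Q$. So $\log L_{N_0}$ is given by the terms $j\ge2$ of (\ref{loglik}). By (\ref{lhs}) and Lemma \ref{spec}, replacing $N_0$ by $n$ in these terms costs $O(\sqrt{m_0/n})$ in $L^1$. Adding the indices $j\notin\mathcal J$ costs $o(1)$, by (\ref{tail}). The result is $\log\Lambda$. With Proposition \ref{end}, we conclude that
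\begin{equation}\label{ratio}
\Lambda/L\to1\quad\text{in $P$-probability}.
\end{equation}

Next we check that $\E_Q\Lambda\le1+o(1)$. Lemma \ref{spec} gives
\begin{equation}\label{bounds}
\exp\Big[-\sum_{j\ge2}\beta_jZ_j^2\Big]\le\Lambda\le1+C/r ,
\end{equation}
which suffices if $r\to\infty$. For any $r$, splitting the boats into two halves and using Lemma \ref{cond}(a) gives $\E_QZ_j^2\le C$.

Suppose now that $r$ is fixed, and pass to a subsequence along which every $\beta_j$ converges. For the indices $j\ge2$ with a positive limit we have $\|\psi_j\|_\infty\le K$. By Lemma \ref{cond}(b), applied to linear combinations, these $Z_j$ tend under $Q$ to independent standard gaussians. Since $\beta_j\le C/j^2$, the bounded function $\Lambda$ is approximated arbitrarily well in $L^1(Q)$ by finite subproducts over such indices. Each factor in (\ref{Lambda}) has mean one for a standard gaussian. Hence $\E_Q\Lambda\to1$.

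It now follows from (\ref{ratio}) that
\[
\E_Q|L-\Lambda|=\E_Q\Lambda-1+2\,\E_P(1-\Lambda/L)_+\longrightarrow0,
\]
which is (\ref{mainformula}). Mutual contiguity and the upper bound in (\ref{PQ}) follow from (\ref{bounds}) and $\E_Q\sum_{j\ge2}\beta_jZ_j^2\le C$.

The lower bound in (\ref{PQ}) needs proof only for fixed $r$. In that case the variable $Z_2$ is asymptotically gaussian, with variance $1$ under $Q$ and, by (\ref{mainformula}), with variance $1-\lim\beta_2$ under $P$. Since $\lim\beta_2\ge2/(5r-3)$, these two limit laws are at distance at least $c/r$. This proves Theorem \ref{main}.\qed

\section{The limit of many races}

We now prove Theorem \ref{gauss}. Passing to a subsequence, assume that $\sqrt n/r\to\alpha\in[0,\infty]$. Write $x_i=\psi_1(s_i)$.

Suppose first that $\alpha=\infty$, and consider $n^{-1/2}\sum_iH_4(x_i)$. Under $P$ its mean is $\kappa\sqrt n/r\to-\infty$, and its variance is bounded, by (\ref{lhs}). Under $G$ its second moment is bounded, by Lemma \ref{cond}(a) applied to each half of the boats. Hence $d(P,G)\to1$.

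Suppose next that $\alpha<\infty$. Then $1/r=O(n^{-1/2})$, and $d(P,Q)\to0$ by Theorem \ref{main}. It remains to compare $Q$ with $G$. By (\ref{llt}),
\[
\frac{dQ}{dG}=(1+o(1))\prod_i\frac{\mu(s_i)}{\gamma(s_i)} .
\]
For $x=\psi_1(s)$ with $x^2\le2.4\log n$ we have $\varphi(x)\ge cn^{-1.2}$. Put $b=\kappa/(24r)$. From (\ref{edge}) and $\lambda\sigma^2=1-1/n$, we obtain in this range
\[
\log\frac{\mu(s)}{\gamma(s)}=bH_4(x)-\frac{b^2}2H_4(x)^2+\frac{R(x)}{r^2}-\frac{H_2(x)}{2n}
+O\Big(n^{-1.4}+\frac{n^{-3/2}}{\varphi(x)}\Big).
\]

Under $\gamma^{\otimes n}$, all the $x_i$ lie in this range with probability tending to one. The error terms, restricted to the range, have total mean $o(1)$. The sums of $R(x_i)/r^2$ and of $H_2(x_i)/n$ tend to zero in probability, because these polynomials have gaussian mean zero. Finally $\sum_ib^2H_4(x_i)^2$ tends in probability to
\[
v=\lim24\,nb^2=\frac{3\alpha^2}{50}.
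\]
The corresponding statements hold for each half of the boats separately. By Lemma \ref{cond}(a), they remain true under $G$.

The function $H_4(\psi_1)$ has $\gamma$-mean $O(1/n)$, and it is orthogonal to $\psi_1$ by symmetry. By Lemma \ref{cond}(b), $b\sum_iH_4(x_i)$ tends under $G$ to a centered gaussian of variance $v$. So $\log(dQ/dG)$ tends to a gaussian of mean $-v/2$ and variance $v$, and
\[
d(Q,G)=\E_G\Big(1-\frac{dQ}{dG}\Big)_+\longrightarrow2\,\mathcal N(\sqrt v/2)-1 .
\]
This is (\ref{profile}).\qed

\section{The final rank of the virtual boat}

A single rank is much less sensitive than the complete standings. Put
\[
F_t=\mu\{s<t\},\qquad v_t=F_t(1-F_t)-r\Var\big(\PP(s(U)<t\mid U_1)\big).
\]
This is Stein's variance \cite{St}, and convergence in law at fixed $r$ is the discrete form of Owen's theorem \cite{Ow}. Theorem \ref{main} gives the point probabilities, uniformly in the number of races.

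\begin{corollary}
Fix $\epsilon>0$. As $n\to\infty$, uniformly in $r\ge3$ and in $t$ with $\epsilon\le F_t\le1-\epsilon$,
\[
\sum_{k\in\mathbb Z}\Big|\PP(M_t=k)-\frac1{\sqrt{2\pi nv_t}}\exp\Big[-\frac{(k-nF_t)^2}{2nv_t}\Big]\Big|\longrightarrow0 .
\]
If also $r\to\infty$, however slowly, then $F_t=\mathcal N(x)+o(1)$ and $v_t=\phi(x)+o(1)$. Here $x=\psi_1(t)$, and $\phi(x)=\mathcal N(x)\mathcal N(-x)-e^{-x^2}/2\pi$ is the Kollines function of \cite{DOP}.
\end{corollary}

\begin{proof}
In this proof constants may depend on $\epsilon$. Since $\mu\le C/\sigma$, a mass at least $\epsilon/2$ lies at distance more than $|t-\bar s|+c_0\sigma$ from $\bar s$, for a small $c_0>0$. By Chebyshev's inequality, at least $\epsilon/4$ of this mass lies within $C\sigma$ of $\bar s$. Symmetry and unimodality then give
\begin{equation}\label{flat}
c\le\sigma\mu(s)\le C\qquad\text{for }|s-t|\le c_0\sigma .
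\end{equation}

Let $\chi$ be the component of $1\{s<t\}$ orthogonal to $1$ and $\psi_1$. On $\mathcal H$ we have $M_t-1-nF_t=\sum_i\chi(s_i)$. Moreover
\[
v_t=\|\chi\|^2-\sum_{j\ge2}\beta_j\langle\chi,\psi_j\rangle^2\ge\tfrac45\|\chi\|^2\ge c .
\]
The last inequality holds by (\ref{flat}), since a step cannot be approximated by an affine function on that interval. When $r\to\infty$, the sum over $j$ tends to zero, and the Central Limit Theorem gives the stated limits of $F_t$ and $v_t$.

Pass to a subsequence as in Section \ref{solution}. Under $Q$, Lemma \ref{cond}(b) makes $n^{-1/2}\sum_i\chi(s_i)$ asymptotically gaussian, jointly with the relevant $Z_j$. The weight $\Lambda$ changes the variance of $Z_j$ to $1-\beta_j$ and leaves the independent component unchanged. So $(M_t-nF_t)/\sqrt{nv_t}$ tends under $P$ to a standard gaussian.

It remains to show that the law of $M_t$ is smooth. Fix a small $\delta>0$, and group the last $2\lfloor\delta n\rfloor$ boats in pairs. Let $\Lambda'$ be $\Lambda$ with these boats omitted from each $Z_j$. By Lemma \ref{cond}(a), $\E_Q|\Lambda-\Lambda'|\le C\sqrt\delta$.

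Under the measure $\Lambda'Q$, condition on the other scores and on the sum of each pair. The pairs are then independent. Each contributes to $M_t$ a constant plus a Bernoulli variable. By (\ref{flat}), this variable has variance at least $c$ when the sum of the pair lies in $[2t+c_0\sigma/4,\,2t+c_0\sigma/2]$. By Lemma \ref{cond}(a), at least $c\delta n$ pairs are of this kind, outside a set of measure $o(1)$.

A sum of independent Bernoulli variables with variance at least $c\delta n$ is unimodal, with largest probability $O((\delta n)^{-1/2})$. Consequently a shift by at most $\delta\sqrt n$ changes the law of $M_t$ by at most $C\sqrt\delta+o(1)$ in total variation. This law is therefore within $C\sqrt\delta+o(1)$ of its convolution with the uniform law on $\{0,\dots,\lfloor\delta\sqrt n\rfloor\}$. The point probabilities of the convolution are normalized interval probabilities for $M_t$, so the convergence in law determines them up to $o(n^{-1/2})$. Apply Scheff\'e's lemma and let $\delta\to0$.
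\end{proof}

For example, at the middle score and for three races, $v_t\to27/320\approx0.0844$, whereas $\phi(0)\approx0.0908$. The condition $r\to\infty$ therefore cannot be dropped from the last assertion.

\section{Conclusions}

For a large fleet of equally strong boats and at least three races, the standings fall into three regimes. If the number of races is bounded, the scores behave like independent variables with fixed total, except that the collective modes $Z_j$ have their variances reduced to $1-\beta_j$. If $r\to\infty$, the total is the only constraint that remains visible. The joint law becomes gaussian only when $r/\sqrt n\to\infty$, although a single rank in the bulk follows the Kollines law as soon as $r\to\infty$.

Several questions remain open. The proof does not cover two races, for which the estimates for the first and for the last boats no longer overlap. We have not determined the rate of convergence in (\ref{mainformula}). Total variation also says nothing about the relative probability of a prescribed atypical score vector, such as a complete tie. Finally, it would be interesting to find the analogue of the factor $\Lambda$ for boats of unequal strength, or when the worst rank is discarded.

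\end{document}
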